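# Ranking with submodular functions without reusing items

Claude

*Autonomous unpublished manuscript*

**Abstract.** In function-arriving *maximum submodular ranking* (MSR), demands with submodular utilities join a stream, and at each step one item is shown to all demands present. Zhang, Tatti and Gionis proved that greedy is 2-competitive if items may be repeated. They also proved that no algorithm is $o(n)$-competitive if each of the $n$ items may be shown only once. We show that this barrier disappears when arrivals are random. If adversarial demands arrive at independent uniform times, a constant ratio is achievable without reuse and without prior knowledge. The same holds for independent, non-identical arrivals, given a single sample of the stream. With known distributions, greedy with fixed item prices is constant-competitive. A different algorithm attains a constant ratio even when demands are available in arbitrary sets of slots and groups of items have quotas. As a consequence, we obtain a constant-factor prophet inequality for bipartite matching under arbitrary nonnegative linear correlations with observable features.

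## 1 Introduction

Submodular functions describe users who gain less from an item the more they have already seen. In many applications one sequence of items must serve many such users. A live stream plays one song at a time to a changing audience, and a marketing platform sends one package at a time on behalf of all open campaigns.

Zhang, Tatti and Gionis [1] formalize this task as *function-arriving MSR* (MSR-F). Each demand arrives online, stays for a window of steps, and evaluates the items shown in that window by a non-decreasing submodular function. In their original formulation an item can be used only once, as is natural for a premiere or a guest appearance. They prove that this version has no $o(n)$-competitive algorithm, and they obtain a positive result by allowing repetitions.

Their hard instance depends on adversarial timing, whereas their experiments give each demand a random arrival time. This paper asks whether the original problem is tractable when arrivals are random.

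Existing prophet and secretary algorithms do not settle the question. Their analyses need the availability of an item to be essentially independent of its current value. Here the value of an item at a step is a sum over many demands, and each demand influences many steps. The demands that make an item valuable now may be exactly those that caused it to be spent earlier.

Our contributions are as follows.

- Random arrival times reduce the competitive ratio of MSR-F without reuse from $\Omega(n)$ to $O(1)$. The utilities and budgets are arbitrary and unknown in advance.
- For independent arrivals, one sample of the stream suffices for a constant ratio. With known distributions, it suffices to run greedy with one fixed price per item.
- With known distributions, a constant ratio is possible for arbitrary availability sets and under a partition matroid, the fair-exposure constraint of [1].
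- Overlapping windows are strictly harder than the classical prophet setting: the ratio 2 is unattainable even with one item.

| Arrivals | Availability | Ratio without reuse |
|---|---|---|
| adversarial | windows | $\Omega(n)$ [1] |
| uniform times, no prior knowledge | windows | 1134 (Theorem 4.4) |
| independent, one sample | windows | 126 (Theorem 4.3) |
| independent, known distributions | windows | 63 (Theorem 4.2) |
| independent, known distributions | arbitrary | 2128 (Theorem 5.1) |

The constants are not optimized. The algorithms in the second and third rows take exponential time.

Section 2 reviews earlier work and Section 3 defines the problems. Section 4 treats windows and Section 5 treats arbitrary availability. Section 6 concludes, and three short proofs appear in the appendix.

## 2 Related work

**Submodularity for sequences.** MSR was introduced in [2] as a budgeted counterpart of the cover-time problem of Azar and Gamzu [3]. Asadpour et al. [4] give an optimal offline approximation for sums of submodular functions of prefixes. Function arrivals and availability sets come from [1]. We know of no earlier constant ratio for overlapping demands without reuse in any of the stochastic models studied here.

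**Prophet inequalities and secretary problems.** If the demands occupy fixed disjoint windows, our problem is an online auction with XOS buyers. Feldman, Gravin and Lucier [5] obtain the optimal ratio 2 for such auctions by posted prices. Dütting et al. [6] obtain a constant ratio from one sample, and Cristi and Zhang [7] improve it to 2. Kesselheim et al. [8] obtain the ratio $e$ for weighted matching in random order. In all these works, the value of a decision comes from a single arrival.

**Correlated values.** Immorlica, Singla and Waggoner [9] study values $X=AY$, where $Y$ has independent coordinates and both $A$ and $Y$ are nonnegative. When only $X$ is observed, the best ratio for selecting one value is $\Theta(\min\{s_{\rm row},s_{\rm col}\})$, in terms of the row and column sparsities of $A$. They also give a constant ratio for a single selection when $A$ is a 0/1 matrix, and results for cardinality constraints. Livanos, Patton and Singla [10] treat Markov random fields, with a ratio that grows with the strength of the dependence. Our ratios involve no such parameter.

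**Borrowed techniques.** Prices proportional to expected contributions are from [5]. Conditioning on the unordered past follows [8], and exchanging real arrivals with samples follows [6, 7]. Controlling selection probabilities by linear programs is in the spirit of [11]. The doubling rules resemble those of streaming algorithms [12], and Algorithm 2 is standard online contention resolution [13]. Section 5 uses a core–tail decomposition, as in [14], and the first-crossing argument behind the Hoffmann-Jørgensen inequality [15]. The new ingredients are the backward scan of Lemma 4.5 and the two-sided scan with random prices in Section 5.

## 3 Problem definition

**Submodularity.** All set functions are normalized, non-decreasing and submodular. Write $f(v\mid B)=f(B\cup\{v\})-f(B)$. We use two standard facts.

- **(P1)** $f(S)\le f(B)+\sum_{v\in S}f(v\mid B)$ for all $S$ and $B$.
- **(P2)** If $B$ is built one element at a time, and $m(v)$ is the marginal gain of $v$ at its insertion, then $\sum_{v\in S}m(v)\le f(S)$ for all $S\subseteq B$.

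**Sequences.** There is a set $V$ of $n$ items, and there are slots $1,\dots,T$. An *edge* $(v,t)$ places item $v$ in slot $t$. A *sequence* is a set of edges with at most one edge per slot. It is *feasible* if it also has at most one edge per item.

A *demand* is a function $f$ on $V$ together with a set $W_f$ of slots. The demands arriving at step $s$ form a list $\mathcal F_s$, called a *batch*. For a set $Z$ of edges, let $Z[W]$ be the items that $Z$ places in the slots $W$, and put

$$F_s(Z)=\sum_{f\in\mathcal F_s}f(Z[W_f]),\qquad F=\sum_sF_s .$$

Each $F_s$ is non-decreasing and submodular on edges [1].

**Problem 3.1 (MSR-F without reuse).** At step $t$ the batch $\mathcal F_t$ is revealed. Each $f\in\mathcal F_t$ has a window $W_f=\{t,\dots,d(f)\}$. The algorithm then irrevocably fills slot $t$ or leaves it empty. The goal is a feasible sequence $A$ maximizing $F(A)$.

**Problem 3.2 (MSR-F with availability).** This is Problem 3.1, except that for $f\in\mathcal F_t$ the set $W_f$ is an arbitrary subset of $\{t,\dots,T\}$.

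**Arrival models.** The algorithm always knows $V$ and $T$.

- *Known distributions.* The batches are independent and their distributions are given. Demands within a batch may be arbitrarily correlated.
- *One sample.* The algorithm is given batches $\mathcal S_1,\dots,\mathcal S_T$ in advance. For each $s$, exchanging $\mathcal F_s$ and $\mathcal S_s$ preserves the joint law of all batches. This holds if the batches are independent and $\mathcal S$ is an independent copy of $\mathcal F$.
- *Random arrival times.* An adversary fixes functions $f_i$ and budgets $k_i$. Demand $i$ arrives at an independent uniform step and stays for $k_i$ steps, or until step $T$.

To avoid measurability issues, we assume that batch distributions have finite support. Fix a rule that selects an optimal feasible sequence $O^*$ for each input. Let $\mathrm{OPT}=\mathbb E F(O^*)$ and $\mathrm{ALG}=\mathbb E F(A)$. An algorithm is *$\rho$-competitive* if $\mathrm{OPT}\le\rho\,\mathrm{ALG}$.

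**Contributions.** For $e\in O^*$, let $O^*_{<e}$ be the edges of $O^*$ in earlier slots. Define

$$c_s(e)=F_s(e\mid O^*_{<e}),\qquad c(e)=\sum_s c_s(e).$$

Let $c_v=c(e)$ if $e\in O^*$ carries item $v$, and let $c_v=0$ if there is no such edge. With $\mu_v=\mathbb E c_v$, we have $\sum_v\mu_v=\mathrm{OPT}$.

## 4 Function-arriving MSR without reuse

We first note that overlap has a real cost. The proof is in Appendix A.1.

**Theorem 4.1.** *With known distributions, no algorithm for Problem 3.1 is better than $61/30$-competitive, even for one item.*

All algorithms in this section have the following form. They differ only in their prices and tie-breaking.

> **Algorithm 1 (priced greedy).** Start with $A=\emptyset$. At step $t$:
> 1. Take prices $p_t(v)\ge0$, and let $g_t(v)=F((v,t)\mid A)$.
> 2. Give each unused item $v$ the utility $g_t(v)-p_t(v)$. Give the empty choice utility 0.
> 3. Make a choice of maximum utility and add its edge, if any, to $A$. Call this utility $u_t$.

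The gain $g_t(v)$ involves only demands present at step $t$, so the algorithm is online.

**Theorem 4.2.** *With known distributions, Algorithm 1 with the fixed prices $p_t(v)=\mu_v/4$ is 63-competitive for Problem 3.1.*

**Theorem 4.3.** *With one sample, Problem 3.1 has a 126-competitive algorithm.*

**Theorem 4.4.** *With random arrival times, Problem 3.1 has a 1134-competitive algorithm that knows nothing about the demands in advance.*

The algorithm of Theorem 4.2 does not need to know when a demand will leave.

We now prove the three theorems. Write $p(Z)=\sum_{(v,t)\in Z}p_t(v)$ and $\mathrm{REV}=\mathbb E\,p(A)$. The final output satisfies $F(A)=p(A)+\sum_tu_t$.

Suppose that $Y$ is a sequence such that, for each $(v,t)\in Y$, item $v$ is unused before step $t$. Then $F((v,t)\mid A)\le g_t(v)\le p_t(v)+u_t$ for these edges, so (P1) gives

$$F(Y)\le F(A)+p(Y)+\sum_tu_t. \tag{1}$$

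The next lemma is the main step. It requires only that an item is likely to be unused when a demand *arrives*. It assumes nothing about what happens during the demand's window.

**Lemma 4.5.** *Run Algorithm 1 on a random instance of Problem 3.1, and fix $V_0\subseteq V$. Suppose that for every step $s$ there is a random variable $I_s$ such that*

1. *$I_s$ determines the batches $\mathcal F_s,\dots,\mathcal F_T$ and the prices $p_s,\dots,p_T$;*
2. *$\Pr[v\text{ is used before step }s\mid I_s]\le1/7$ for every $v\in V_0$.*

*Then every random sequence $O$ over $V_0$, possibly with repeated items, satisfies*

$$\mathbb E F(O)\le2\,\mathbb E\,p(O)+\tfrac{63}{2}\,\mathrm{ALG}-14\,\mathrm{REV}.$$

*Proof.* We define a process that is used only in the analysis. It scans the demands one at a time by decreasing arrival step, in list order within a batch. It uses its own independent coins.

The scan keeps a set $B_g\subseteq V$ for each scanned demand $g$, initially empty, and a level $\beta_t$ for each slot, initially zero. Put

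$$x(v,t)=\sum_{g\text{ scanned},\ t\in W_g}g(v\mid B_g).$$

An edge $(v,t)$ with $v\in V_0$ is *violated* if $x(v,t)>\max\{2p_t(v),\beta_t\}$. After adding a demand $f$, the scan repeats the following steps until no edge is violated.

- Take the lexicographically first violated edge $(v,t)$. Let $x=x(v,t)$ and $m=f(v\mid B_f)$.
- Create a *mark* $(f,v,t)$ of weight $m$, and insert $v$ into $B_f$.
- With probability $m/x$, *promote* the mark: insert $v$ into $B_g$ for every scanned $g$ with $t\in W_g$, and increase $\beta_t$ by $x$. We call $x$ the *value* of the promoted mark.

No edge was violated before $f$ was added, and sets and levels only grow. Hence a violated edge has $t\in W_f$ and $0<m\le x$. In particular, $f$ marks each item at most once, and the scan terminates.

Consider any property of a mark that is determined by the input, the run of the algorithm, and the earlier coins of the scan. The promotion probability gives

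$$\mathbb E[\text{weight of marks with the property}]=\mathbb E[\text{value of promoted marks with the property}]. \tag{2}$$

Let $M$ be the expected total weight of all marks.

*The marks pay for $O$.* By (2), $\mathbb E\sum_t\beta_t=M$. A mark increases $\sum_f f(B_f)$ by $x$ if it is promoted and by $m$ otherwise. Thus $\mathbb E\sum_ff(B_f)\le2M$. At the end no edge is violated, so by (P1),

$$F(O)\le\sum_ff(B_f)+\sum_{(v,t)\in O}x(v,t)\le\sum_ff(B_f)+2p(O)+\sum_t\beta_t .$$

Therefore

$$\mathbb E F(O)\le 2\,\mathbb E\,p(O)+3M. \tag{3}$$

*The algorithm pays for the marks.* A mark $(f,v,t)$ with $f\in\mathcal F_s$ has one of three types.

**(a) Item $v$ is used before step $s$.** The marks made by batch $s$ depend only on $I_s$ and the coins of the scan. By the second hypothesis, marks of this type have expected total weight at most $M/7$.

**(b) Item $v$ is used at one of the steps $s,\dots,t-1$.** The window $W_f$ contains all these steps, so $v\in A[W_f]$. The weights of the marks of $f$ are insertion gains of distinct items of $B_f$. By (P2), those of type (b) sum to at most $f(A[W_f])$. The expected total weight of this type is at most $\mathrm{ALG}$.

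**(c) Item $v$ is unused before step $t$.** In each slot take the last promoted mark of this type, if there is one. Their edges form a sequence $Y$. Let $y$ be their total value.

The value of a promoted mark exceeds the sum of all earlier promoted values in its slot. So all promoted marks of type (c) have total value at most $2y$.

The share of a demand $g$ in $y$ is a sum of gains from inserting distinct items of $Y[W_g]$ into $B_g$. Hence $y\le F(Y)$ by (P2). Also $p(Y)\le y/2$, because the edges were violated when marked. Now (1) gives $y\le2F(A)+2\sum_tu_t$.

By (2), the expected weight of type (c) is at most

$$2\,\mathbb E y\le4\,\mathrm{ALG}+4(\mathrm{ALG}-\mathrm{REV}).$$

Adding the three types gives $\frac67M\le9\,\mathrm{ALG}-4\,\mathrm{REV}$. Substituting into (3) proves the lemma. ∎

*Proof of Theorem 4.2.* Let $V_0$ be the items that the algorithm uses with probability at most $1/7$, and let $I_s=(\mathcal F_s,\dots,\mathcal F_T)$. The run before step $s$ is independent of $I_s$, so Lemma 4.5 applies.

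Let $O$ be the restriction of $O^*$ to $V_0$, and write $\mu(S)=\sum_{v\in S}\mu_v$. By (P2), $\mathbb EF(O)\ge\mu(V_0)$. Since $O$ is feasible, $p(O)\le\mu(V_0)/4$. The lemma yields

$$\tfrac12\mu(V_0)+14\,\mathrm{REV}\le\tfrac{63}2\,\mathrm{ALG}.$$

The other items give $\mathrm{REV}\ge\mu(V\setminus V_0)/28$. So the left side is at least $\mathrm{OPT}/2$. ∎

One sample does not reveal the means $\mu_v$. We instead limit the probability of using each item, and obtain prices as dual variables.

The limits come from the following *doubling rule*, which can be applied to any list $\mathcal H$ of $T$ batches. Start with $Z=\emptyset$ and $h_v=0$ for all $v$. At step $t$, find an item $v$, used or not, that maximizes $F((v,t)\mid Z)-2h_v$, breaking ties in a fixed order. If the maximum is positive, give the edge $(v,t)$ the weight $F((v,t)\mid Z)$, set $h_v$ to that weight, and add the edge to $Z$. Let $\Phi(\mathcal H)$ be the feasible sequence consisting of the last edge of each item in $Z$.

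**Lemma 4.6.** *The weight of $\Phi(\mathcal H)$ is at least a quarter of the optimum for $\mathcal H$.*

The proof is in Appendix A.2.

*Proof of Theorem 4.3.* **A benchmark.** Define the hybrid input

$$\mathcal H^t=(\mathcal F_1,\dots,\mathcal F_t,\mathcal S_{t+1},\dots,\mathcal S_T).$$

Let $o_t$ be the item in slot $t$ of $\Phi(\mathcal H^t)$, if there is one. Let $O$ be the sequence of edges $(o_t,t)$, which may repeat items.

The first $t$ steps of the doubling rule are the same on $\mathcal H^t$ and on the real input $\mathcal F$. So $O$ is contained in the set $Z$ built on $\mathcal F$, with the same weights. By (P2), $F(O)$ is at least the weight of $O$. Each $\mathcal H^t$ has the same law as $\mathcal F$, so $O$ and $\Phi(\mathcal F)$ have the same expected weight in each slot. Lemma 4.6 gives

$$\mathbb EF(O)\ge\mathrm{OPT}/4. \tag{4}$$

**The algorithm.** We define step $t$ on all inputs, assuming that the earlier steps have been defined on all inputs.

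The *view* $J_t$ consists of the unordered pairs $\{\mathcal F_s,\mathcal S_s\}$ for $s\le t$, and the samples $\mathcal S_{t+1},\dots,\mathcal S_T$. The *state* $\omega$ records which member of each of these pairs is real, together with the algorithm's choices before step $t$. The algorithm knows both.

Let $\nu$ be the conditional law of the state given $J_t$. It is obtained by ordering each pair by an independent fair coin and running steps $1,\dots,t-1$. Thus $\nu$ can be computed from $J_t$.

The view and the state determine $o_t$ and the gains $g_t(v)$, which we denote by $g_\omega(v)$. Put $q(v)=\frac17\Pr[o_t=v\mid J_t]$. Consider the following linear program. It has a variable $z(\omega,v)\ge0$ for each state $\omega$ with $\nu(\omega)>0$ and each item $v$ unused in $\omega$.

$$\max\sum_{\omega,v}\nu(\omega)z(\omega,v)g_\omega(v)\quad\text{s.t.}\quad\sum_vz(\omega,v)\le1\ \ \forall\omega,\qquad\sum_\omega\nu(\omega)z(\omega,v)\le q(v)\ \ \forall v.$$

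Its dual minimizes $\sum_\omega\nu(\omega)u(\omega)+\sum_vq(v)p_t(v)$ over $u,p_t\ge0$, subject to $u(\omega)+p_t(v)\ge g_\omega(v)$ for $v$ unused in $\omega$.

Fix optimal primal and dual solutions as functions of $J_t$ alone. In its actual state $\omega$, the algorithm selects $v$ with probability $z(\omega,v)$.

By complementary slackness, a selected item has utility $u(\omega)$, and the slot can stay empty only if $u(\omega)=0$. By dual feasibility, no choice has larger utility. So this is a run of Algorithm 1 with prices $p_t$.

Also, the constraint for $v$ is tight whenever $p_t(v)>0$. Given $J_t$, the expected price paid at step $t$ is therefore $\sum_vq(v)p_t(v)$. Summing over $t$ gives

$$\mathbb E\,p(O)=7\,\mathrm{REV}. \tag{5}$$

**The hypotheses of Lemma 4.5.** Take $V_0=V$. Let $I_s$ consist of the unordered pairs before step $s$ and the ordered pairs from step $s$ on. It determines $\mathcal F_t$ and $J_t$, and hence $p_t$, for every $t\ge s$.

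Now let $t<s$. Given $I_{t+1}$, the first $t$ pairs are ordered by independent fair coins, and the run up to step $t$ does not inspect later real batches. So the state at step $t$ still has law $\nu$, and

$$\Pr[v\text{ is used at step }t\mid I_{t+1}]\le\tfrac17\Pr[o_t=v\mid I_{t+1}].$$

Since $I_s$ is a function of $I_{t+1}$, the same inequality holds given $I_s$.

Given $I_s$, all hybrids $\mathcal H^t$ with $t<s$ have the same law. Each consists of an independent uniform member of each of the first $s-1$ pairs, followed by $\mathcal S_s,\dots,\mathcal S_T$. Hence

$$\sum_{t<s}\Pr[o_t=v\mid I_s]=\sum_{t<s}\Pr[(v,t)\in\Phi(\mathcal H^{s-1})\mid I_s]\le1,$$

because $\Phi$ uses $v$ at most once. This proves the second hypothesis.

Lemma 4.5, together with (4) and (5), gives $\mathrm{OPT}/4\le\frac{63}2\mathrm{ALG}$. ∎

*Proof of Theorem 4.4.* The case $T=1$ is trivial. Otherwise let $L=\lfloor T/2\rfloor$. The demands arriving in the last $L$ steps form an instance with $L$ slots. Let $\Lambda$ be its expected optimum.

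Use no items before these steps. As the sample, take the batches of the first $L$ steps, with windows cut at step $L$. Exchanging the arrivals of steps $s$ and $T-L+s$ preserves the law of the arrival times. Theorem 4.3 therefore gives expected value at least $\Lambda/126$. Lemma A.1 shows that $\mathrm{OPT}\le9\Lambda$. ∎

## 5 Function-arriving MSR with availability

Case (b) of Lemma 4.5 relies on windows: an item spent early still reaches the demands that are waiting for it. This fails for arbitrary availability. Indeed, Problem 3.2 contains the one-item instances of [9, Lemma 2.1], on which every fixed threshold loses a factor $\Omega(T)$. A constant ratio is nevertheless possible.

We allow a slightly more general constraint. The items are partitioned into *bins*, and a feasible sequence uses each bin at most once. Singleton bins give Problem 3.2.

**Theorem 5.1.** *With known distributions, Problem 3.2 with bins has a 2128-competitive algorithm.*

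**Corollary 5.2.** *With known distributions, Problem 3.2 under a partition matroid on the items has a $2128e$-competitive algorithm.*

*Proof.* Delete the groups with quota zero. Assign each item of a group with quota $b$ to one of $b$ bins, independently and uniformly. Any sequence feasible for the bins respects the quotas.

From an optimal sequence for the matroid, keep the first item in each bin. Each item is kept with probability at least $(1-1/b)^{b-1}\ge1/e$. By (P2), the expected optimum drops by a factor of at most $e$. ∎

**Corollary 5.3.** *Consider online bipartite matching in which the vertices of one side arrive in a known order and edge $e$ has weight $\sum_ia_{ei}Y_i$. The coefficients $a_{ei}\ge0$ are known, and the features $Y_i\ge0$ are independent with known distributions. If each feature is observed when it first affects an arriving edge, there is a 2128-competitive algorithm.*

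*Proof.* Treat offline vertices as items and online vertices as slots. Represent the effect of $Y_i$ on each slot by a modular demand available in that slot only. All demands of $Y_i$ arrive at the first slot it affects. The resulting batches are independent. ∎

Thus the dependence on sparsity in [9] is needed only because the features there are hidden.

We turn to the proof of Theorem 5.1. For a bin $j$, define $c_j$ and $\mu_j$ as we did for items. For $e\in O^*$, let $\mathrm{top}(e)=\max_sc_s(e)$.

As $\sigma$ goes from $0$ to $T$, the difference $\sum_{s\le\sigma}c_s(e)-\sum_{s>\sigma}c_s(e)$ goes from $-c(e)$ to $c(e)$ in steps of at most $2\,\mathrm{top}(e)$. Choose $\sigma(e)$ at which its absolute value is at most $\mathrm{top}(e)$. Let $\mathrm{core}(e)$ be the smaller of the two sums there. Then $c(e)\le \mathrm{top}(e)+2\,\mathrm{core}(e)$. Writing TOP and CORE for the expected totals over $O^*$, we get

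$$\mathrm{OPT}\le\mathrm{TOP}+2\,\mathrm{CORE}. \tag{6}$$

We use one algorithm for each term.

> **Algorithm 2 (booking).** At step $s$:
> 1. Complete $\mathcal F_s$ to an input by drawing fresh batches for all other steps, and compute $O^*$ for that input.
> 2. Let $P_s$ be its edges $e$ for which $s$ is the first index with $c_s(e)=\mathrm{top}(e)>0$.
> 3. Activate $P_s$ with probability $1/4$. If it is active, book each of its edges whose bin and slot occur in no earlier active set.
> 4. Output the edge booked for slot $s$, if any.

> **Algorithm 3 (random prices).** Draw a price $\theta_j$ independently for each bin $j$. With probability $1/2$, let $\theta_j=\infty$. Otherwise let $\theta_j=\mu_j/(16U^2)$, where $U$ is uniform in $(0,1]$. Run Algorithm 1, offering only items in unused bins, each at the price of its bin.

Denote their expected values by $\mathrm{ALG}_2$ and $\mathrm{ALG}_3$.

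**Lemma 5.4.** $\mathrm{TOP}\le8\,\mathrm{ALG}_2$.

*Proof.* An edge of $P_s$ has $c_s(e)>0$, so its slot has not passed. The booked edges are feasible by construction.

The sets $P_s$ are independent. Each has the same law as the corresponding part of the real optimum. So the probabilities that $P_1,\dots,P_T$ contain a given bin sum to at most 1, and the same holds for a given slot.

Given the input drawn at step $s$, each edge of $P_s$ is therefore booked with probability at least $\frac14(1-\frac24)=\frac18$. By (P2), the value of $F_s$ on the edges booked at step $s$ is at least the sum of their contributions $c_s(e)$. Sum over $s$. ∎

The idea behind Algorithm 3 is as follows. An edge with a large core is valuable to an early set of batches and also to a disjoint late set. If this coincidence is rare, then one of the two events alone is much more frequent. It then suffices to keep a small random fraction of the bins for edges of that value.

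**The scan.** Given prices $\theta$, the scan adds the batches one at a time, in either forward or backward order. It keeps:

- a set $Z_s$ of edges for each scanned batch, initially empty;
- a level $\beta_t$ for each slot, initially 0;
- a level $h_j$ for each bin, initially $\mu_j/8$.

Put $x(e)=\sum_{s\text{ scanned}}F_s(e\mid Z_s)$. After adding a batch, the scan repeats the following steps while some edge $e$, with slot $t$ and bin $j$, has $x(e)>\max\{\beta_t,2h_j\}$.

- Take the first such edge in a fixed order. Make the *offer* $x=x(e)$ to bin $j$, and set $h_j=x$.
- If $x/4<\theta_j\le x/2$, *accept* the offer: insert $e$ into $Z_s$ for every scanned $s$, and increase $\beta_t$ by $x$.

Successive offers to a bin more than double. Hence the scan terminates, and the intervals $(x/4,x/2]$ of these offers are disjoint. In particular, each bin accepts at most once.

Let $X$ be the sum of accepted offers. At the end,

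$$X=\sum_t\beta_t=\sum_sF_s(Z_s).$$

Let $\hat h_j$ be the last offer made to bin $j$, or 0 if there is none.

**Lemma 5.5.** *If $\theta$ is drawn as in Algorithm 3, then for either order of scanning,*

$$\mathbb EX\le12\,\mathrm{ALG}_3,\qquad\sum_j\mathbb E\Big[\sqrt{\mu_j\hat h_j}\ \Big|\ \theta_j=\infty\Big]\le14\,\mathbb EX .$$

*Proof.* Let $A$ be the output of Algorithm 3 with the same batches and prices. Take the last accepted offer in each slot. These offers sum to at least $X/2$ and belong to distinct bins.

Those whose bins are used by $A$ sum to at most $4p(A)$, since an accepted offer is less than four times its price.

The others have edges forming a sequence $Y$. Let $y$ be their sum. By (P2), applied to each $F_s$, we have $y\le F(Y)$. Also $p(Y)\le y/2$. Their bins are never used, so (1) applies and gives $y\le2F(A)+2\sum_tu_t$. Thus

$$X/2\le4p(A)+2F(A)+2\sum_tu_t\le6F(A),$$

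which proves the first inequality.

For the second, note that every offer $x$ to bin $j$ exceeds $\mu_j/4$. For any fixed $x>\mu_j/4$,

$$\Pr[x/4<\theta_j\le x/2]=\frac12\left(\sqrt{\frac{\mu_j}{4x}}-\sqrt{\frac{\mu_j}{8x}}\right)\ge\frac1{14}\sqrt{\frac{\mu_j}{x}} .$$

Fix the batches and all prices other than $\theta_j$. Let $x$ be the last offer to $j$ in the scan with $\theta_j=\infty$, if there is one. If instead $\theta_j\in(x/4,x/2]$, all earlier offers to $j$ are still rejected, because their intervals are disjoint from this one. The scan is then unchanged up to the offer $x$, which is accepted. So bin $j$ contributes at least $\sqrt{\mu_jx}/14$ to $X$ in expectation over $\theta_j$. Average over the fixed data and sum over $j$. ∎

*Proof of Theorem 5.1.* Run a forward scan and a backward scan on the real batches, with independent price vectors. Denote their quantities by superscripts $+$ and $-$.

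Let $h_j^+(\sigma)$ be the level of bin $j$ after the forward scan has processed batches $1,\dots,\sigma$. Let $h_j^-(\sigma)$ be its level after the backward scan has processed batches $T,\dots,\sigma+1$. Define

$$w_j=\max_{0\le\sigma\le T}\min\{h_j^+(\sigma),h_j^-(\sigma)\}.$$

**Covering the core.** For $e\in O^*$, use the final sets of each scan to define

$$\Delta^\pm(e)=\sum_s\big[c_s(e)-F_s(e\mid O^*_{<e}\cup Z_s^\pm)\big].$$

Every summand is nonnegative by submodularity. Telescoping over $e$ gives

$$\sum_{e\in O^*}\Delta^\pm(e)=\sum_s\big[F_s(O^*)-F_s(O^*\cup Z_s^\pm)+F_s(Z_s^\pm)\big]\le X^\pm .$$

Let $e\in O^*$ have slot $t$ and bin $j$, and put $\sigma=\sigma(e)$. When the forward scan finishes batch $\sigma$, edge $e$ triggers no offer. Sets and levels only grow afterwards. Hence, with the final level $\beta_t^+$,

$$\sum_{s\le\sigma}c_s(e)\le\Delta^+(e)+\beta_t^++2h_j^+(\sigma).$$

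In the same way,

$$\sum_{s>\sigma}c_s(e)\le\Delta^-(e)+\beta_t^-+2h_j^-(\sigma).$$

We also have $2\,\mathrm{core}(e)\le c_j$. Together these give

$$2\,\mathrm{core}(e)\le2\big(\Delta^+(e)+\Delta^-(e)+\beta_t^++\beta_t^-\big)+\min\{c_j,4w_j\}.$$

Sum this over the edges of $O^*$ whose bin satisfies $\theta_j^+=\theta_j^-=\infty$. For each bin this event has probability $1/4$ and is independent of the batches. Write $\mathbb E_j$ and $\Pr_j$ for conditioning on it. Taking expectations and multiplying by 4, we get

$$2\,\mathrm{CORE}\le16\,\mathbb E[X^++X^-]+\sum_j\mathbb E_j\min\{c_j,4w_j\}. \tag{7}$$

**Using independence.** Fix $j$ and $y>\mu_j/2$, and put $a^\pm(y)=\Pr_j[4\hat h_j^\pm>y]$. A level above $y/4$ exceeds the initial level, so it comes from an offer.

Let $\tau$ be the first $\sigma$ with $4h_j^+(\sigma)>y$. If $4w_j>y$, then $\tau$ exists. Moreover $4h_j^-(\tau)>y$, since $h_j^-(\sigma)$ is non-increasing in $\sigma$.

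The event $\tau=\sigma$ depends only on $\theta^+$ and the batches up to $\sigma$. The level $h_j^-(\sigma)$ depends only on $\theta^-$ and the later batches. They are independent under $\Pr_j$, so

$$\Pr\nolimits_j[4w_j>y]\le\sum_\sigma\Pr\nolimits_j[\tau=\sigma]\,\Pr\nolimits_j[4h_j^-(\sigma)>y]\le a^+(y)\,a^-(y).$$

Markov's inequality gives $\Pr_j[c_j>y]\le\mu_j/y$. The smaller of these two bounds is at most their geometric mean. Hence

$$\Pr\nolimits_j[\min\{c_j,4w_j\}>y]\le\sqrt{\frac{\mu_j}{y}\,a^+(y)a^-(y)}\le\sqrt{\frac{\mu_j}y}\cdot\frac{a^+(y)+a^-(y)}2 .$$

Integrating over $y$, and bounding the probability by 1 for $y\le\mu_j/2$, gives

$$\mathbb E_j\min\{c_j,4w_j\}\le\frac{\mu_j}2+2\,\mathbb E_j\sqrt{\mu_j\hat h_j^+}+2\,\mathbb E_j\sqrt{\mu_j\hat h_j^-}.$$

Substitute this into (7) and apply Lemma 5.5:

$$2\,\mathrm{CORE}\le\tfrac12\mathrm{OPT}+44\,\mathbb E[X^++X^-]\le\tfrac12\mathrm{OPT}+1056\,\mathrm{ALG}_3 .$$

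By (6) and Lemma 5.4, $\mathrm{OPT}\le16\,\mathrm{ALG}_2+2112\,\mathrm{ALG}_3$. Run Algorithm 2 with probability $1/133$ and Algorithm 3 otherwise. The resulting ratio is $16\cdot133=2128$. ∎

**Remark 5.6.** In Theorems 4.2 and 5.1, the sequence $O^*$ can be replaced by the output of any offline $\alpha$-approximation, such as those in [1]. The ratio is then multiplied by $\alpha$. Given the corresponding means $\mu$ and sampling access to the batches, the algorithms run in polynomial time with value oracles.

## 6 Conclusions

The inapproximability of function-arriving MSR without reuse is caused by adversarial arrivals. With random arrival times, or with independent arrivals and one sample, a constant ratio is possible however much the windows overlap. With known distributions, this extends to arbitrary availability and group quotas.

The results have three limitations. The constants are far from the lower bound $61/30$. The algorithms of Theorems 4.3 and 4.4 solve linear programs of exponential size. Finally, we do not know whether one sample suffices for arbitrary availability, or whether the results extend to general matroids.

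## References

[1] G. Zhang, N. Tatti, A. Gionis. Ranking with submodular functions on the fly. SDM 2023. arXiv:2301.06787.

[2] G. Zhang, N. Tatti, A. Gionis. Ranking with submodular functions on a budget. *Data Mining and Knowledge Discovery*, 2022.

[3] Y. Azar, I. Gamzu. Ranking with submodular valuations. SODA 2011.

[4] A. Asadpour, R. Niazadeh, A. Saberi, A. Shameli. Sequential submodular maximization and applications to ranking an assortment of products. arXiv:2002.09458.

[5] M. Feldman, N. Gravin, B. Lucier. Combinatorial auctions via posted prices. SODA 2015.

[6] P. Dütting, T. Kesselheim, B. Lucier, R. Reiffenhäuser, S. Singla. Online combinatorial allocations and auctions with few samples. FOCS 2024. arXiv:2409.11091.

[7] A. Cristi, J. Zhang. An optimal single-sample prophet inequality for XOS valuations. arXiv:2612.38511.

[8] T. Kesselheim, K. Radke, A. Tönnis, B. Vöcking. An optimal online algorithm for weighted bipartite matching and extensions to combinatorial auctions. ESA 2013.

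[9] N. Immorlica, S. Singla, B. Waggoner. Prophet inequalities with linear correlations and augmentations. EC 2020. arXiv:2001.10600.

[10] V. Livanos, K. Patton, S. Singla. Improved mechanisms and prophet inequalities for graphical dependencies. EC 2024.

[11] N. Buchbinder, K. Jain, M. Singh. Secretary problems via linear programming. *Mathematics of Operations Research*, 2014.

[12] A. Chakrabarti, S. Kale. Submodular maximization meets streaming: matchings, matroids, and more. *Mathematical Programming*, 2015.

[13] M. Feldman, O. Svensson, R. Zenklusen. Online contention resolution schemes. SODA 2016.

[14] X. Li, A. C.-C. Yao. On revenue maximization for selling multiple independently distributed items. *PNAS*, 2013.

[15] J. Hoffmann-Jørgensen. Sums of independent Banach space valued random variables. *Studia Mathematica*, 1974.

## A Appendix

### A.1 Proof of Theorem 4.1

Take one item, four steps, and the following independent demands.

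| Window | Value of the item | Probability |
|---|---|---|
| $\{1\}$ | $10/9$ | $1$ |
| $\{2\}$ | $1/3$ | $1$ |
| $\{2,3\}$ | $1$ | $1/3$ |
| $\{3\}$ | $1$ | $1/3$ |
| $\{4\}$ | $1/\varepsilon$ | $\varepsilon$ |

Waiting until step 4 is worth 1. If the long demand is absent, the best value from step 2 on is therefore 1. If it is present, using the item at step 2 gives $4/3$, and waiting gives $\frac13\cdot2+\frac23\cdot1=4/3$. So waiting at step 1 is worth $10/9$, and no algorithm obtains more than $10/9$.

The best value in the first three slots is $2$, $4/3$ or $10/9$, with probabilities $1/9$, $2/9$ and $2/3$. Its mean is $34/27$. As $\varepsilon\to0$, OPT tends to $61/27$, and the ratio tends to $61/30$. ∎

### A.2 Proof of Lemma 4.6

Let $H=\sum_vh_v$ at the end of the rule. This is the weight of $\Phi(\mathcal H)$. Let $u_t$ be the positive part of the maximum found at step $t$.

All weights sum to $F(Z)$, and the overwritten weights sum to $F(Z)-H$. Hence

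$$\sum_tu_t=F(Z)-2(F(Z)-H)=2H-F(Z).$$

The levels only increase, so the final values satisfy $F((v,t)\mid Z)\le u_t+2h_v$ for every edge. By (P1), every feasible sequence has value at most $F(Z)+\sum_tu_t+2H=4H$. ∎

### A.3 Missing step in Theorem 4.4

**Lemma A.1.** $\mathrm{OPT}\le9\Lambda$.

*Proof.* Call the last $L$ slots the *last block*. Call the instance formed by the demands arriving in it the *small instance*.

Let $\ell_i'$ be the length of the window of demand $i$ if the demand belongs to the small instance and its window contains the last slot. Otherwise let $\ell_i'=0$. These variables are independent, and for $r\ge1$,

$$\Pr[\ell_i'\ge r]=(\min\{k_i,L\}-r+1)^+/T .$$

By subadditivity, $F(O^*)$ is at most the sum of five parts.

1. *The first $L$ slots.* The instance restricted to these slots has the law of the small instance. The expected value is at most $\Lambda$.

2. *The last block, for demands arriving in it.* The expected value is at most $\Lambda$.

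3. *The last block, for earlier demands with $k_i\le L$.* Such a demand sees a prefix of the block of some length $\ell_i$. Put $\ell_i=0$ if the demand does not arrive earlier. Then $\Pr[\ell_i\ge r]\le(k_i-r)^+/T$. So we can couple the variables, independently over $i$, with $\ell_i\le\ell_i'$. Reversing the block turns prefixes into suffixes. The expected value is at most $\Lambda$.

4. *The last block, for earlier demands with $k_i>L$.* Split the items of the block into two sets of size at most $\lceil L/2\rceil$. One set, if seen by all these demands, gives at least half of this part.

   Each such demand arrives earlier with probability at most $(L+1)/T\le2\Pr[\ell_i'\ge\lceil L/2\rceil]$. We can therefore couple with a copy of the small instance so that, given the original input, each of them has $\ell_i'\ge\lceil L/2\rceil$ with probability at least $1/2$. Placing the better set at the end of that copy shows that the expected value is at most $4\Lambda$.

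5. *The middle slot, if $T$ is odd.* Demand $i$ is present there with probability $\min\{k_i,L+1\}/T\le2\Pr[\ell_i'\ge1]$. The same kind of coupling, with the item placed in the last slot, bounds the expected value by $2\Lambda$.

The five bounds sum to $9\Lambda$. ∎
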